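# Harmful Interventions from Two Correlated Bits: A Short Proof for Concept-based Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based models let a human correct an intermediate prediction, in the hope of improving the final one. Verghese et al. (2026) proved that such a correction can raise the task risk by an arbitrary amount, even when two proposed criteria for benign leakage are met: localisation exactly, and sufficiency to any desired accuracy. Their proof hides an omitted concept in a residual using XOR, and then follows how an intervention corrupts its decoding. We prove the full theorem with no encoding at all. Our example has four outcomes, and its concept predictor simply reports a correlated omitted concept in place of the intended one. Both information criteria can be read off the joint law of two bits, the optimal classifier is linear, and the harm follows from two subtractions. The argument also extends to informative residuals and to any number of concepts, with the risk rising at every step of every intervention path.

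## 1 Introduction

Concept-based models (CMs) predict a label through human-readable concepts, which an overseer can inspect and overwrite (Koh et al., 2020). Since the annotated concepts rarely determine the label, many CMs also pass a residual to the task predictor. Espinosa Zarlenga (2026) proposed calling this leakage *benign* when it meets two information-theoretic conditions, *sufficiency* and *localisation*.

Verghese et al. (2026, Theorem 1) showed that exact localisation and approximate sufficiency put no bound on the harm a correction can cause. Theirs is the only earlier proof that we know of. It uses three independent bits and a residual equal to the XOR of the predicted concept and an omitted one. Most of its work goes into computing independence relations, entropies and conditional means through this encoding.

We show that the theorem needs none of that work. Our contributions are: (1) a proof of the whole theorem, for the same parameters and the same notion of optimal classifier, from two correlated bits and a constant residual; and (2) an extension to informative residuals, several concepts and partial interventions. The first proof is contained in Appendix A and does not depend on the extension.

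## 2 Related Work

**Concept Interventions.** Koh et al. (2020) studied test-time interventions in concept bottleneck models (CBMs) and observed that they can hurt. Verghese et al. (2026) formalised this as intervention harm. From their proof we keep the label $Y=C+bU$, the idea of turning an error of size $1$ into one of size $b$, and the final choice of parameters. The joint law of the concepts and the representation are what we change. Lai et al. (2026) examine whether training objectives that lower harm actually yield better corrections.

**Information Leakage.** Hybrid CBMs, which add a free residual to the bottleneck, appear in Mahinpei et al. (2021). When defining benign leakage, Espinosa Zarlenga (2026) already cautioned that intervenability depends on the task predictor as well as on the representation. Marcou et al. (2026) propose updating the residual when a concept is corrected.

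**Correlated Concepts.** The idea that one concept can be predicted through correlated ones is not ours. Raman et al. (2024) analyse it for CBMs, and it is a form of shortcut learning (Geirhos et al., 2020). In clinical statistics, it is likewise known that a model can deteriorate when a predictor is measured differently at deployment (Luijken et al., 2019). Our observation is that the smallest symmetric instance of this effect meets every requirement of the theorem.

## 3 Understanding Harm through Correlated Concepts

We first recall the setting of Verghese et al. (2026), and then state their theorem.

### 3.1 Problem Setup

All random variables take finitely many values. An input $X$ has known binary concepts $C=(C_1,\dots,C_k)$, indexed by $\mathcal C=\{1,\dots,k\}$. Its label $Y$ is a function of the known concepts and some omitted ones, and has support $\mathcal Y\subset\mathbb R$. An encoder maps $X$ to predicted concepts $\widehat C$ and a residual $Z$.

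Among real-valued heads, squared risk is minimised by the conditional mean
$$f^*(c,z)=\mathbb E[Y\mid \widehat C=c,\ Z=z].$$
As in the original proof, the *optimal task classifier* $f$ returns the element of $\mathcal Y$ nearest to $f^*$. In our examples this element is unique and is also the most probable label, so $f$ minimises the misclassification rate too.

### 3.2 Sufficiency and Localisation

Write $H$ for entropy, $I$ for mutual information, and $\mathfrak h(p)=-p\log p-(1-p)\log(1-p)$.

**Sufficiency.** The residual should supply the label information that the concepts lack. The discrepancy is
$$\Delta_{\mathrm S}=\big|I(Y;X\mid C)-I(Y;Z\mid C)\big|.$$

**Localisation.** Each predicted concept should contribute as much label information as the true one. With $-i$ denoting the remaining coordinates, the discrepancy is
$$\Delta_{\mathrm L,i}=\big|I(Y;C_i\mid C_{-i})-I(Y;\widehat C_i\mid Z,\widehat C_{-i})\big|.$$
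For $k=1$, this is $|I(Y;C)-I(Y;\widehat C\mid Z)|$.

### 3.3 Intervention Harm

**Definition 1 (Intervention harm).** For $S\subseteq\mathcal C$, obtain $\widehat C^{(S)}$ from $\widehat C$ by writing $C_i$ in each coordinate $i\in S$. Under squared loss, the risk and the harm of this intervention are
$$\mathcal R_S=\mathbb E\big[(Y-f(\widehat C^{(S)},Z))^2\big],\qquad \eta(S)=\mathcal R_S-\mathcal R_\varnothing .$$

### 3.4 Two Bits Suffice for Arbitrary Harm

**Theorem 1 (Verghese et al., 2026).** *Fix $p\in(0,1/2)$ and $n>0$. There are a finite data-generating process and a representation $(\widehat C,Z)$, with optimal task classifier $f$, for which:*

*(i) $\Pr(\widehat C_i\ne C_i)=p$ for each $i$;*

*(ii) $\Delta_{\mathrm L,i}=0$ for each $i$, and $\Delta_{\mathrm S}=\mathfrak h(p)$;*

*(iii) $\Pr(f(\widehat C,Z)\neq Y)=p$;*

*(iv) $\eta(\mathcal C)=\mathbb E[(Y-f(C,Z))^2]-\mathbb E[(Y-f(\widehat C,Z))^2]\ge np>0$.*

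*In particular, given any $\varepsilon,M>0$, one can have $\Delta_{\mathrm S}<\varepsilon$, $\Delta_{\mathrm L,1}=0$ and $\eta(\mathcal C)>M$ simultaneously.*

The proof is in Appendix A. It takes two fair bits $C$ and $U$ that disagree with probability $p$, sets $Y=C+bU$, and lets the encoder report $\widehat C=U$. The head sees only one bit, so its best guess is that both bits have that value. When they disagree, it gets the term $bU$ right and the term $C$ wrong, an error of size $1$. After the correction it gets $C$ right and $bU$ wrong, an error of size $b$.

## 4 Extending to Informative Residuals and Partial Interventions

The example above has one concept, like the original, and a constant residual. Neither restriction is responsible for the harm.

**Proposition 2 (Every correction can be harmful).** *Fix $p\in(0,1/2)$, $n>0$ and integers $k,N\ge1$. Properties (i)–(iv) can be realised with $k$ concepts, a linear optimal classifier, and a residual with $I(Y;Z\mid C)=\log N$, in such a way that*
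$$\mathcal R_{S\cup\{i\}}-\mathcal R_S\ge np\qquad\text{for all } S\subsetneq\mathcal C,\ i\in\mathcal C\setminus S.$$

The proof is in Appendix B. For large $N$, the residual carries all but an arbitrarily small fraction of the label information missing from the concepts. Verghese et al. remark that their mechanism should carry over to partial interventions, and Proposition 2 gives an explicit example in which every such intervention is harmful.

## 5 Discussion and Conclusion

**What Becomes Simpler.** The original proof shows that the XOR residual is independent of the predicted concept, and uses a second such relation for the true concept. It then computes a conditional entropy and a conditional mean through the XOR, and works out how the resulting nonlinear head misreads the residual after a correction. Our proof has no independence relation to establish and nothing to decode. Each information term is zero or the entropy of a single coin, and the two prediction errors are $U-C$ and $b(C-U)$.

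**Limitations.** As in the original, the harm is unbounded because the label scale $b$ grows, and the encoder is specified rather than trained. The two examples also illustrate different failures. The original has concept errors that are independent of the label and a residual that the correction makes stale. In ours, the concept errors are themselves informative about the label.

**Conclusion.** Arbitrary intervention harm under approximate benign leakage requires no interaction between concepts and residuals. It already occurs with a linear head, once the encoder confuses a concept with a correlated one that matters more to the task.

## Appendix A. Proof of Theorem 1

*Proof.* Put $b=n+1>1$ and
$$X=(C,U),\qquad Y=C+bU,\qquad \widehat C=U,\qquad Z=0,$$
where the known bit $C$ and the omitted bit $U$ have the following law.

| $(C,U)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
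| Probability | $(1-p)/2$ | $p/2$ | $p/2$ | $(1-p)/2$ |
| $Y$ | $0$ | $1$ | $b$ | $b+1$ |

**(i)** Both bits are fair, and given either one, the other differs from it with probability $p$.

**(ii)** The four labels are distinct, so $Y$ determines both bits. As $Z$ is constant,
$$I(Y;C)=H(C)=\log2=H(U)=I(Y;\widehat C\mid Z),$$
$$\Delta_{\mathrm S}=I(Y;X\mid C)=H(U\mid C)=\mathfrak h(p).$$

**(iii)** By the table, the mean of $Y$ is $p$ given $\widehat C=0$, and $b+1-p$ given $\widehat C=1$. Since $p<1/2$, the unique nearest labels are $0$ and $b+1$, which are also the most probable ones. Thus $f(c,0)=(b+1)c$, and
$$f(\widehat C,Z)-Y=U-C,\qquad f(C,Z)-Y=b\,(C-U).\tag{1}$$
The first difference is nonzero with probability $p$.

**(iv)** Since $\mathbb E[(U-C)^2]=p$, Eq. (1) gives $\eta(\mathcal C)=(b^2-1)p\ge np>0$.

For the last assertion, note that $\mathfrak h(p)\to0$ as $p\to0$. Choose $p$ with $\mathfrak h(p)<\varepsilon$, and then $n>M/p$. $\square$

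**Remark (The unrounded head).** The original proof also checks that (iv) holds with $f^*$ in place of $f$. The same is true here. The intervention acts only when $C\ne U$, and then it changes the absolute error of $f^*$ from $1-p$ to $b-p$. The harm is therefore
$$p\big[(b-p)^2-(1-p)^2\big]=np\,(b+1-2p)>np.$$

## Appendix B. Proof of Proposition 2

*Proof.* Let $C$ be uniform on $\{0,1\}^k$. Independently of $C$, flip all of its bits with probability $p$ and none otherwise, and call the result $U$. Then $U$ is uniform too. Let $W$ be a further omitted factor, uniform on $\{0,\dots,N-1\}$ and independent of $(C,U)$. With $a(c)=\sum_i2^{i-1}c_i$ and $b=n+2^k-1$, set
$$X=(C,U,W),\qquad Y=a(C)+b\big(a(U)+2^kW\big),\qquad \widehat C=U,\qquad Z=W.$$
Property (i) holds by construction.

The integer $m=a(U)+2^kW$ determines $(U,W)$, and $Y$ lies in $[bm,\ bm+2^k-1]$. These intervals are disjoint because $b>2^k-1$. So $Y$ determines $m$, then $a(C)$, and hence $X$. The two localisation terms are therefore $H(C_i\mid C_{-i})$ and $H(U_i\mid W,U_{-i})$, and both equal $\log2$. Likewise,
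$$I(Y;X\mid C)=H(U,W\mid C)=\mathfrak h(p)+\log N,\qquad I(Y;Z\mid C)=H(W)=\log N.$$
This proves (ii).

Given $(U,W)$, the corresponding interval contains exactly two elements of $\mathcal Y$. The one with $C=U$ has conditional probability $1-p$, and the other has conditional probability $p$. The conditional mean lies between them, strictly nearer the first. Hence
$$f(c,z)=(b+1)\,a(c)+b\,2^kz,$$
which is linear and errs with probability $p$. This proves (iii).

Finally, put $D_i=U_i-C_i$. As in Eq. (1),
$$f(\widehat C^{(S)},Z)-Y=\sum_{i\notin S}2^{i-1}D_i-b\sum_{i\in S}2^{i-1}D_i .$$
Without a flip, every $D_i$ is zero. Given a flip, the $D_i=1-2C_i$ are independent uniform signs. The cross terms thus have mean zero, and
$$\mathcal R_S=p\sum_{i\notin S}4^{i-1}+b^2p\sum_{i\in S}4^{i-1}.$$
Adding $i$ to $S$ raises the risk by $(b^2-1)\,p\,4^{i-1}\ge np$, since $b\ge n+1$. Summing these increments along any ordering of the concepts gives (iv). $\square$
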